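# Legendre multipliers characterize essential efficiency of second order in Banach spaces with finitely many objectives and constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the minimization of $m$ twice continuously differentiable objectives on a real Banach space subject to $g(x)\in C$, where $g$ is twice continuously differentiable and $C\subset\mathbb R^p$ is an arbitrary closed set. For problems on $\mathbb R^n$, Nguyen and Nguyen gave a sufficient condition for essential local efficiency of second order. Their condition is not necessary, and in infinite dimensions it is not sufficient. We prove, without any constraint qualification, that essential efficiency is equivalent to a pointwise inequality on the nonzero critical directions, involving finitely many multipliers whose Lagrangian Hessians are Legendre forms. One finite set of multipliers serves all directions, and each Hessian can be taken coercive on a closed subspace of codimension at most $m+p-1$. This bound is sharp. We also show that such solutions exist only in spaces isomorphic to Hilbert spaces, and we give a two-norm version of the characterization.

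**Keywords:** Essential local efficient solution of second order, second subderivative, Legendre form, no-gap optimality condition

## 1. Introduction

Second-order conditions are the standard way to decide whether a stationary point of a nonconvex problem is optimal. They are most useful when the sufficient condition is also necessary for the growth property it guarantees. This paper establishes such a condition for the problem

$$\operatorname{Min}_{\mathbb R^m_+}\{f(x): g(x)\in C\}, \tag{MP}$$

where $X$ is a real Banach space, $f:X\to\mathbb R^m$ and $g:X\to\mathbb R^p$ are twice continuously Fréchet differentiable, and $C\subset\mathbb R^p$ is nonempty and closed.

For $X=\mathbb R^n$ and $m=1$, the theory for convex $C$ is developed in [4], [5], and nonconvex sets are treated in [2], [6], [7]. Benko et al. [2] used the second subderivative of the indicator function of $C$ to obtain a sufficient condition for essential local minimality, a notion considered by Penot [3]. Nguyen and Nguyen [1, Theorem 3.4] extended this condition to several objectives and asked for a matching necessary condition. Both proofs use the compactness of the unit sphere.

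In infinite dimensions, positivity along each critical direction is not enough. For equality and inequality constraints, one can require uniform positivity, as in Levitin, Milyutin and Osmolovskii [8] and Ioffe [9]. For convex $C$, one often assumes that the Hessians of the Lagrangian are Legendre forms [4, Section 3.3]. Christof and Wachsmuth [10] obtain no-gap conditions from a nondegeneracy condition and a curvature functional of the feasible set itself. They allow infinite-dimensional constraints, which we do not. A separate line of work, due to Milyutin, Arutyunov and others, derives *necessary* conditions at abnormal points from multipliers whose Hessians have bounded index; see [11], and [12] for constraints given by a closed set.

Our main result, Theorem 3.5, improves [1, Theorem 3.4] in three respects.

- The space $\mathbb R^n$ is replaced by any Banach space. The condition remains pointwise on the usual critical cone.
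- The condition is necessary as well as sufficient, for every closed $C$ and without a constraint qualification. In particular, the Legendre property it requires of the multipliers costs no generality.
- It is enough to use one finite set of multipliers whose Hessians are coercive on closed subspaces of codimension at most $m+p-1$. This bound is sharp. In $\mathbb R^n$ it means that each Hessian has at most $m+p-1$ nonpositive eigenvalues, however large $n$ is.

We are not aware of an earlier characterization with these properties. The sufficiency proof combines the argument of [1], [2] with the usual weak compactness argument for Legendre forms. The main work lies in the converse, where the count of codimensions follows an idea of the index theory in [11].

Section 2 collects facts on quadratic forms and linear inequalities. Section 3 contains the characterization, its consequences and examples. Section 4 concludes the paper.

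## 2. Preliminaries

The norm of $X$ is $\|\cdot\|$. Euclidean spaces carry the scalar product $\langle\cdot,\cdot\rangle$ and the norm $|\cdot|$. A *form* is a bounded symmetric bilinear map $X\times X\to\mathbb R$. We put $N:=m+p$ and $P:=\mathbb R^m_+\times\{0\}\subset\mathbb R^N$.

**Definition 2.1.** (see [16]) Let $z\in C$ and $\mu,d\in\mathbb R^p$. The *tangent cone* $T_C(z)$ consists of the limits of sequences $w_k$ such that $z+t_kw_k\in C$ for some $t_k\downarrow0$. The *second subderivative* of the indicator function $\delta_C$ is

$$\mathrm d^2\delta_C(z;\mu)(d):=\liminf_{\substack{t\downarrow0,\ w\to d\\ z+tw\in C}}\frac{-2\langle\mu,w\rangle}{t}.$$

**Definition 2.2.** A form $q$ is *coercive* on a subspace $Z$ if there is $\alpha>0$ with $q(h,h)\ge\alpha\|h\|^2$ for all $h\in Z$. It is a *Legendre form* if it is coercive on a closed subspace of finite codimension.

In Hilbert spaces this agrees with the classical notion [4], [17]. In finite dimensions every form is Legendre, since one may take $Z=\{0\}$. The following facts are standard; compare [13] for (i).

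**Lemma 2.3.** *Let $q$ be a form on $X$.*

(i) *If $q$ is Legendre, then $X$ is isomorphic to a Hilbert space.*

(ii) *If $q$ is Legendre, there is $\alpha>0$ such that $\liminf_k\big(q(h_k,h_k)-\alpha\|h_k\|^2\big)\ge0$ for every weakly null sequence $(h_k)$.*

(iii) *If $q$ is negative definite on no subspace of dimension $N$, then $q(h,h)\ge0$ on a closed subspace of codimension at most $N-1$.*

*Proof.* For (i) and (ii), write $X=Z\oplus Y$, where $Z$ is closed, $q$ is coercive on $Z$ and $\dim Y<\infty$. On $Z$, the form $q$ is an inner product defining an equivalent norm. This gives (i). The $Y$-components of a weakly null sequence tend to zero in norm, which gives (ii).

For (iii), take a subspace $Y$ of maximal dimension on which $q$ is negative definite. Its $q$-orthogonal complement is closed and has codimension $\dim Y\le N-1$. If this complement contained $h$ with $q(h,h)<0$, then $q$ would be negative definite on the larger space $Y+\mathbb Rh$. □

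**Lemma 2.4.** (Hoffman [15]) *Let $A:X\to\mathbb R^N$ be bounded and linear. There is $\kappa>0$ such that, for all $a\in A(X)+P$ and $x\in X$, some $\xi\in X$ satisfies*

$$a-A\xi\in P,\qquad \|\xi-x\|\le\kappa\operatorname{dist}(a-Ax,P).$$

This is Hoffman's error bound for the solvable linear system $a-Ax-Av\in P$, with $v$ in a fixed finite-dimensional complement of $\ker A$.

The proof of the next lemma adapts the orthogonalization argument behind the convexity of the joint essential numerical range; see [14].

**Lemma 2.5.** *Let $B:X\times X\to\mathbb R^N$ be bounded, symmetric and bilinear. Suppose that $|B(h,h)|\ge c\|h\|^2$ on a closed subspace $X_0$ of finite codimension, where $c>0$. Then $X$ is isomorphic to a Hilbert space.*

*Proof.* We may assume $\dim X=\infty$. For each closed subspace $Z\subset X_0$ of finite codimension, put

$$W_Z:=\operatorname{cl}\{B(h,h):h\in Z,\ \|h\|=1\}.$$

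These sets are nonempty, compact and directed downward by inclusion. Hence their intersection $W$ is nonempty and compact.

We claim that $0\notin\operatorname{conv}W$. Otherwise $0=\sum_{j=1}^{N+1}\theta_jw_j$ with $w_j\in W$, $\theta_j\ge0$ and $\sum_j\theta_j=1$. Fix $\eta>0$. Choose successively unit vectors $h_j\in X_0$ and norm-one functionals $h_j^*$ with $h_j^*(h_j)=1$, such that

$$|B(h_j,h_j)-w_j|<\eta,\qquad B(h_i,h_j)=0,\quad h_i^*(h_j)=0\quad(i<j).$$

This is possible because the equations define a closed subspace of finite codimension.

The vector $h:=\sum_j\sqrt{\theta_j}\,h_j$ satisfies $|B(h,h)|<\eta$. Applying $h_j^*$ to $h$ gives $\sqrt{\theta_j}\le\|h\|+\sum_{i<j}\sqrt{\theta_i}$, and so $\sqrt{\theta_j}\le2^{j-1}\|h\|$. Therefore $\|h\|^2\ge4^{-N-1}$ and $c\,4^{-N-1}<\eta$. This is false for small $\eta$, and the claim follows.

By separation, some $y\in\mathbb R^N$ satisfies $\langle y,w\rangle>1$ for all $w\in W$. By compactness, the same inequality holds on some $W_Z$. Thus $\langle y,B(\cdot,\cdot)\rangle$ is Legendre, and Lemma 2.3(i) applies. □

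## 3. Second-order necessary and sufficient optimality conditions

Fix a point $\bar x$ of the feasible set $S:=g^{-1}(C)$. The cone of *critical directions* is

$$K(\bar x):=\{u\in X:\ \nabla f_i(\bar x)u\le0\ \ (i=1,\dots,m),\ \ \nabla g(\bar x)u\in T_C(g(\bar x))\}.$$

The Lagrangian is $L(x,\lambda,\mu):=\langle\lambda,f(x)\rangle+\langle\mu,g(x)\rangle$, and the cone of *multipliers* is

$$\Lambda:=\{(\lambda,\mu)\in\mathbb R^m_+\times\mathbb R^p:\ \nabla_xL(\bar x,\lambda,\mu)=0\}.$$

**Definition 3.1.** (see [1] for $X=\mathbb R^n$) Put

$$\varphi(x):=\max\{f_1(x)-f_1(\bar x),\dots,f_m(x)-f_m(\bar x),\operatorname{dist}(g(x),C)\}.$$

(i) The point $\bar x$ is an *essential local efficient solution of second order* if, for some $\gamma>0$, the inequality $\varphi(x)\ge\gamma\|x-\bar x\|^2$ holds for all $x$ near $\bar x$.

(ii) It satisfies the *quadratic growth condition* if such an inequality holds for all $x\in S$ near $\bar x$.

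**Definition 3.2.** A multiplier $(\lambda,\mu)\in\Lambda$ is a *Legendre multiplier* if $\nabla^2_{xx}L(\bar x,\lambda,\mu)$ is a Legendre form. For a finite set $M\subset\Lambda$ and $u\in K(\bar x)$, define

$$Q_M(u):=\liminf_{\substack{t\downarrow0,\ w\to\nabla g(\bar x)u\\ g(\bar x)+tw\in C}}\ \max_{(\lambda,\mu)\in M}\Big[\nabla^2_{xx}L(\bar x,\lambda,\mu)(u,u)-\frac{2\langle\mu,w\rangle}{t}\Big],$$

with $\max\emptyset=-\infty$.

When $M=\{(\lambda,\mu)\}$, the inequality $Q_M(u)>0$ is exactly the inequality used in [1], namely

$$\nabla^2_{xx}L(\bar x,\lambda,\mu)(u,u)+\mathrm d^2\delta_C(g(\bar x);\mu)(\nabla g(\bar x)u)>0. \tag{1}$$

We use the abbreviations

$$A:=\nabla(f,g)(\bar x),\quad B:=\nabla^2(f,g)(\bar x),\quad \Gamma:=A(X)+P,\quad D:=(-\mathbb R^m_+)\times(C-g(\bar x)).$$

Then $0\in D$ and $D-P=D$. The cone $\Gamma$ is convex and polyhedral, and $\Lambda=\{y:\langle y,a\rangle\ge0\ \ \forall a\in\Gamma\}$. For $y=(\lambda,\mu)$ we have $\nabla^2_{xx}L(\bar x,\lambda,\mu)=\langle y,B(\cdot,\cdot)\rangle$.

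The first result shows that essential efficiency restricts the geometry of $X$.

**Proposition 3.3.** *The point $\bar x$ is an essential local efficient solution of second order if and only if there are $\gamma,\delta>0$ such that*

$$\operatorname{dist}\big(Ah+\tfrac12B(h,h),D\big)\ge\gamma\|h\|^2\qquad\text{whenever }\|h\|<\delta. \tag{2}$$

*If (2) holds, then*

$$\operatorname{dist}(-B(h,h),\Gamma)\ge2\gamma\|h\|^2\qquad\forall h\in\ker A, \tag{3}$$

*and $X$ is isomorphic to a Hilbert space.*

*Proof.* The distance from $(f(x)-f(\bar x),g(x)-g(\bar x))$ to $D$ lies between $\varphi(x)$ and $\sqrt{m+1}\,\varphi(x)$. The equivalence therefore follows from Taylor's formula.

Let $h\in\ker A$ and write $-B(h,h)=Av+r+e$ with $v\in X$ and $r\in P$. For $h_t:=th+\frac12t^2v$ we have

$$Ah_t+\tfrac12B(h_t,h_t)=-\tfrac12t^2r-\tfrac12t^2e+o(t^2).$$

Since $-\frac12t^2r\in D$, inequality (2) gives $|e|\ge2\gamma\|h\|^2$. This proves (3). In particular, $|B(h,h)|\ge2\gamma\|h\|^2$ on $\ker A$, so Lemma 2.5 applies. □

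The next proposition is the main step. It constructs multipliers of small index by minimizing a distance function along a segment.

**Proposition 3.4.** *Let $X$ be a Hilbert space with inner product $(\cdot\,|\,\cdot)$, and suppose that (2) holds. For $y\in\mathbb R^N$, put*

$$F_y(h,h'):=\langle y,B(h,h')\rangle-\tfrac\gamma2(h\,|\,h').$$

*Let $M_0$ be the set of $y\in\Lambda$ with $|y|=1$ such that $F_y$ is negative definite on no subspace of dimension $N$. Then for every $u\in K(\bar x)\setminus\{0\}$ there are $\beta,\eta>0$ with the following property. Whenever*

$$0<t<\eta,\qquad|w-\nabla g(\bar x)u|<\eta,\qquad g(\bar x)+tw\in C, \tag{4}$$

*some $y=(\lambda,\mu)\in M_0$ satisfies $\langle y,B(u,u)\rangle-2\langle\mu,w\rangle/t\ge\beta$.*

*Proof.* Fix $u$, put $b:=B(u,u)$, and define

$$\Omega:=\begin{cases}u+\ker A&\text{if }Au\ne0,\\ \{x\in\ker A:(x\,|\,u)\ge\|u\|^2\}&\text{if }Au=0.\end{cases}$$

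In both cases $\Omega$ is closed, $u\in\Omega\subset u+\ker A$, and $c:=\inf_{x\in\Omega}\|x\|>0$. Set $\beta:=\gamma c^2/2$.

*Step 1. There is $\eta>0$ such that, under (4), the vector $a:=(0,2w/t)\in\mathbb R^m\times\mathbb R^p$ satisfies*

$$\operatorname{dist}(a-B(x,x),\Gamma)\ge\gamma\|x\|^2\qquad\forall x\in\Omega. \tag{5}$$

Suppose not. Then there are $t_k\downarrow0$ and $w_k\to\nabla g(\bar x)u$ with $g(\bar x)+t_kw_k\in C$, together with $x_k\in\Omega$ and $e_k\in\mathbb R^N$, such that

$$(0,2w_k/t_k)-B(x_k,x_k)-e_k\in\Gamma,\qquad|e_k|<\gamma\|x_k\|^2. \tag{6}$$

Applying (3) to $h_k:=x_k-u$ and using (6), we obtain

$$2\gamma\|h_k\|^2\le O(1/t_k)+\gamma\|h_k\|^2+O(1+\|h_k\|).$$

Hence $\|x_k\|^2=O(1/t_k)$, and so $t_k\|x_k\|\to0$.

Put $z_k:=(0,t_kw_k)\in D$. By (6), the vector $z_k-\frac12t_k^2(B(x_k,x_k)+e_k)$ belongs to $\Gamma$. Since $Ax_k=Au$ and $u$ is critical, $\operatorname{dist}(z_k-t_kAx_k,P)=o(t_k)$. Lemma 2.4, applied at the point $t_kx_k$, gives $\xi_k\in X$ and $r_k\in P$ with

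$$A\xi_k=z_k-r_k-\tfrac12t_k^2\big(B(x_k,x_k)+e_k\big)$$

and

$$\|\xi_k-t_kx_k\|\le o(t_k)+O(t_k^2\|x_k\|^2)=o(t_k\|x_k\|).$$

The last equality uses $\|x_k\|\ge c$ and $t_k\|x_k\|\to0$. It follows that $\xi_k\to0$ and

$$A\xi_k+\tfrac12B(\xi_k,\xi_k)=(z_k-r_k)-\tfrac12t_k^2e_k+o(t_k^2\|x_k\|^2).$$

Since $z_k-r_k\in D$, inequality (2) yields $\gamma\le\gamma/2$ in the limit. This contradiction proves (5).

From now on, fix $t$ and $w$ satisfying (4), and fix a finite-dimensional subspace $E\subset X$ containing $u$.

*Step 2. Construction of a multiplier.* For $s\in[0,1]$, define

$$\Phi_s(x):=\operatorname{dist}\big(b+s(a-b)-B(x,x),\Gamma\big)-\tfrac\gamma2\|x\|^2,\qquad \rho(s):=\min_{x\in\Omega\cap E}\Phi_s(x).$$

By (3), $\Phi_s(x)\to\infty$ as $\|x\|\to\infty$ in $\Omega$, so the minimum is attained. The function $\rho$ is Lipschitz. Moreover, $\rho(0)\le\Phi_0(u)<0$, while $\rho(1)\ge\beta$ by (5).

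Let $s_0$ be the largest zero of $\rho$. Since $\int_{s_0}^1\rho'\ge\beta$, there is $s\in(s_0,1)$ at which $\rho$ is differentiable and $\rho'(s)\ge\beta$. At this point $\rho(s)>0$.

Let $x$ minimize $\Phi_s$ on $\Omega\cap E$. Put $v:=b+s(a-b)-B(x,x)$, and let $v^*$ be the projection of $v$ onto $\Gamma$. Then $\sigma:=|v^*-v|\ge\rho(s)>0$. Define

$$y:=(v^*-v)/\sigma .$$

Since $\Gamma$ is a closed convex cone, $y$ is a unit vector in $\Lambda$, and $\operatorname{dist}(\cdot,\Gamma)$ is differentiable at $v$ with gradient $-y$. The function $s'\mapsto\Phi_{s'}(x)$ majorizes $\rho$ and agrees with it at $s$. Their derivatives at $s$ therefore coincide, which gives

$$\langle y,b-a\rangle=\rho'(s)\ge\beta. \tag{7}$$

*Step 3. The form $F_y$ is nonnegative on a subspace of $E$ of codimension at most $N-1$.* Let $r:=\dim A(X)$. The vector $y$ is orthogonal to $A(X)$, so $A(X)+\mathbb Ry$ has dimension $r+1$. Hence

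$$Z:=\{h\in E\cap\ker A:\ B(x,h)\in A(X)+\mathbb Ry\}$$

has codimension at most $r+(N-r-1)=N-1$ in $E$.

Let $h\in Z$. Then $B(x,h)-\langle y,B(x,h)\rangle y\in A(X)$, and $v^*+A(X)\subset\Gamma$. For small $|\tau|$, we obtain

$$\begin{aligned}\operatorname{dist}\big(v-2\tau B(x,h)-\tau^2B(h,h),\Gamma\big)&\le\big|\big(\sigma+2\tau\langle y,B(x,h)\rangle\big)y+\tau^2B(h,h)\big|\\&=\sigma+2\tau\langle y,B(x,h)\rangle+\tau^2\langle y,B(h,h)\rangle+O(\tau^4).\end{aligned}$$

Consequently,

$$\Phi_s(x+\tau h)\le\Phi_s(x)+2\tau F_y(x,h)+\tau^2F_y(h,h)+O(\tau^4). \tag{8}$$

If $Au\ne0$, then $x+\tau h\in\Omega\cap E$ for all $\tau\in\mathbb R$. The minimality of $x$ and (8) give $F_y(x,h)=0$ and $F_y(h,h)\ge0$. Thus $Z$ is the required subspace.

If $Au=0$, the same two conclusions hold for $h\in Z\cap u^\perp$. In this case we also have $(1+\tau)x\in\Omega\cap E$ for $\tau\ge0$. Differentiating $\Phi_s((1+\tau)x)$ at $\tau=0$ gives $F_y(x,x)\ge0$. Hence $F_y$ is nonnegative on $(Z\cap u^\perp)+\mathbb Rx$. This subspace has dimension at least $\dim Z$, because $x\notin u^\perp$.

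*Step 4. Passage from $E$ to $X$.* Let $Y_E$ be the set of unit vectors $y\in\Lambda$ such that $\langle y,b-a\rangle\ge\beta$ and $F_y$ is negative definite on no $N$-dimensional subspace of $E$. Steps 2 and 3 show that $Y_E\ne\emptyset$.

Negative definiteness on a fixed finite-dimensional subspace is an open condition on $y$, so $Y_E$ is compact. Also, $Y_{E+E'}\subset Y_E\cap Y_{E'}$. Hence the sets $Y_E$ have a common point $y=(\lambda,\mu)$. It belongs to $M_0$, and

$$\langle y,B(u,u)\rangle-2\langle\mu,w\rangle/t=\langle y,b-a\rangle\ge\beta.\qquad\square$$

We can now prove the main result.

**Theorem 3.5.** *Let $X$ be a real Banach space, let $f:X\to\mathbb R^m$ and $g:X\to\mathbb R^p$ be twice continuously differentiable, and let $C\subset\mathbb R^p$ be closed. For a feasible point $\bar x$ of (MP), the following statements are equivalent.*

(i) *$\bar x$ is an essential local efficient solution of second order.*

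(ii) *For every $u\in K(\bar x)\setminus\{0\}$ there is a finite set $M$ of Legendre multipliers such that $Q_M(u)>0$.*

(iii) *There is a finite set $M\subset\Lambda$ such that $Q_M(u)>0$ for all $u\in K(\bar x)\setminus\{0\}$ and, for each $(\lambda,\mu)\in M$, the form $\nabla^2_{xx}L(\bar x,\lambda,\mu)$ is coercive on a closed subspace of codimension at most $m+p-1$.*

*If these statements hold, then $X$ is isomorphic to a Hilbert space.*

*Proof.* The implication (iii) ⇒ (ii) is immediate. The last assertion is contained in Proposition 3.3.

(i) ⇒ (iii): Both statements are unchanged by passing to an equivalent norm. By Proposition 3.3, we may therefore assume that $X$ is a Hilbert space and that (2) holds.

The set $M_0$ of Proposition 3.4 is compact, by the openness argument in Step 4. By Lemma 2.3(iii), for each $y\in M_0$ there is a closed subspace $Z_y$ of codimension at most $N-1$ on which $\langle y,B(h,h)\rangle\ge\frac\gamma2\|h\|^2$. Choose a closed cube centered at $y$, so small that $\langle y',B(\cdot,\cdot)\rangle$ is coercive on $Z_y$ for every $y'$ in the cube.

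Finitely many of these cubes cover $M_0$. Their intersections with the polyhedral cone $\Lambda$ are polytopes. Let $M$ be the set of all vertices of these polytopes. Every element of $M$ has the required coercivity, and $M_0\subset\operatorname{conv}M$. The bracket in the definition of $Q_M$ is linear in $(\lambda,\mu)$. Proposition 3.4 thus gives $Q_M(u)>0$ for every nonzero critical direction $u$.

(ii) ⇒ (i): We begin with an observation for the case $\dim X=\infty$. Pick $u_0\in\ker A\setminus\{0\}$. This direction is critical, so (ii) provides a nonempty finite set $M'$ of Legendre multipliers with $Q_{M'}(u_0)>0$. By Lemma 2.3(i), $X$ is reflexive.

Rescaling $t$ and $w$ shows that $Q_{M'}(su_0)=s^2Q_{M'}(u_0)>0$ for $s>0$. Since $\nabla g(\bar x)u_0=0$, we also have $Q_{M'}(0)\ge Q_{M'}(su_0)-O(s^2)$. Letting $s\downarrow0$, we get

$$Q_{M'}(0)\ge0. \tag{9}$$

Now let $X$ have any dimension, and suppose that (i) fails. There are $t_k\downarrow0$ and unit vectors $u_k$ such that $x_k:=\bar x+t_ku_k$ satisfies $\varphi(x_k)=o(t_k^2)$. By reflexivity, we may assume that $u_k$ converges weakly to some $u$. Then $Au_k\to Au$.

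Choose $w_k$ so that $g(\bar x)+t_kw_k$ is a point of $C$ nearest to $g(x_k)$. Then

$$f_i(x_k)-f_i(\bar x)\le o(t_k^2),\qquad g(x_k)-g(\bar x)=t_kw_k+o(t_k^2). \tag{10}$$

It follows that $w_k\to\nabla g(\bar x)u$ and $u\in K(\bar x)$. If $u\ne0$, take the set $M$ supplied by (ii). If $u=0$, then $\dim X=\infty$, and we take $M:=M'$.

For $y=(\lambda,\mu)\in M$, Taylor's formula for $L$ and (10) give

$$\langle y,B(u_k,u_k)\rangle-2\langle\mu,w_k\rangle/t_k\le o(1).$$

Weak convergence implies $B(u_k,u_k)=B(u,u)+B(u_k-u,u_k-u)+o(1)$. Since $M$ is finite, Lemma 2.3(ii) provides $\alpha>0$ with

$$\max_{y=(\lambda,\mu)\in M}\Big[\langle y,B(u,u)\rangle-\frac{2\langle\mu,w_k\rangle}{t_k}\Big]+\alpha\|u_k-u\|^2\le o(1).$$

If $u\ne0$, this contradicts $Q_M(u)>0$. If $u=0$, it gives $Q_{M'}(0)\le-\alpha$, which contradicts (9). □

**Corollary 3.6.** *Suppose that, for every $u\in K(\bar x)\setminus\{0\}$, some Legendre multiplier satisfies (1). Then $\bar x$ is an essential local efficient solution of second order.*

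This is the case of one-element sets in Theorem 3.5(ii). For $X=\mathbb R^n$ every multiplier is Legendre, and the corollary is [1, Theorem 3.4].

**Corollary 3.7.** *Suppose that, for some $\kappa>0$, we have $\operatorname{dist}(x,S)\le\kappa\operatorname{dist}(g(x),C)$ for all $x$ near $\bar x$. Then the quadratic growth condition at $\bar x$ is equivalent to each statement of Theorem 3.5.*

*Proof.* Statement (i) clearly implies quadratic growth. For the converse we use the standard argument; compare [1, Proposition 3.2]. Given $x$ near $\bar x$, choose $\hat x\in S$ with $\|\hat x-x\|\le2\kappa\varphi(x)$. Quadratic growth and the local Lipschitz continuity of $\varphi$ give $\|\hat x-\bar x\|^2=O(\varphi(\hat x))=O(\varphi(x))$. Therefore

$$\|x-\bar x\|^2\le2\|\hat x-\bar x\|^2+8\kappa^2\varphi(x)^2=O(\varphi(x)).\qquad\square$$

By Theorem 3.5, no problem of the form (MP) on $L^\infty(0,1)$ has an essential local efficient solution of second order. In such spaces, growth must be measured in a different norm. The characterization carries over to this setting.

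**Corollary 3.8.** *Let $V$ be a normed space, continuously and densely embedded in $X$. Suppose that $f$ and $g$ are defined only on a $V$-neighborhood of the feasible point $\bar x\in V$, and that*

$$(f,g)(\bar x+h)=(f,g)(\bar x)+Ah+\tfrac12B(h,h)+o(\|h\|^2)\qquad\text{as }\|h\|_V\to0,$$

*where $A$ is a bounded linear map and $B$ is a bounded symmetric bilinear map on $X$. Define $K(\bar x)\subset X$, $\Lambda$ and $Q_M$ using $A$ and $B$ in place of the derivatives. Then each of statements (ii) and (iii) of Theorem 3.5 is equivalent to the existence of $\gamma,\delta>0$ such that*

$$\varphi(\bar x+h)\ge\gamma\|h\|^2\qquad\text{whenever }h\in V,\ \|h\|_V<\delta. \tag{11}$$

*Proof.* Apply Theorem 3.5 and Proposition 3.3 to the quadratic part of the expansion. It then suffices to show that (2) and (11) are equivalent, with possibly different constants. Clearly (2) implies (11).

Suppose that (2) fails for all $\gamma,\delta>0$. There are $t_k\downarrow0$ and unit vectors $u_k\in X$ with

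$$\operatorname{dist}\big(t_kAu_k+\tfrac12t_k^2B(u_k,u_k),D\big)=o(t_k^2).$$

We may assume that $Au_k\to d$ and $B(u_k,u_k)\to b$. By density, $A(V)=A(X)$. Fix a linear right inverse $R:A(X)\to V$ of $A$.

Given $\eta>0$, choose $v\in V$ with $\|v\|=1$ and $|Av-d|+|B(v,v)-b|<\eta$. The vectors $v_k:=v+R(Au_k-Av)$ satisfy $Av_k=Au_k$. They converge in $V$ to a vector $v'$ with $\|v'-v\|=O(\eta)$. Hence $\|t_kv_k\|_V\to0$, $\|v'\|=1+O(\eta)$, and

$$\limsup_{k\to\infty}\frac{\varphi(\bar x+t_kv_k)}{t_k^2}\le\tfrac12|B(v',v')-b|=O(\eta).$$

Since $\eta$ is arbitrary, (11) fails for all $\gamma,\delta>0$. □

The following examples illustrate Theorem 3.5 and show the role of its assumptions. In each of them $\bar x=0$.

**Example 3.9.** (One multiplier per direction is not enough for necessity.) Let $X=L^2(0,1)$ and $C=\{z\in\mathbb R^2_+:z_1z_2=0\}$. Define

$$f(x)=\Big(\int_0^1(4s-1)x(s)^2\,ds,\ -\|x\|^2\Big),\qquad g(x)=\Big(\int_0^1(1-2s)x(s)^2\,ds,\ \|x\|^2\Big).$$

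Here $A=0$ and $K(0)=X$. Let $M$ consist of the two multipliers $((1,0),(2,0))$ and $((0,0),(0,1))$. For both, the Lagrangian equals $\|x\|^2$, so both are Legendre. If $tw\in C$, then $w\ge0$ and $w_1w_2=0$. Hence

$$\max\{2\|u\|^2-4w_1/t,\ 2\|u\|^2-2w_2/t\}=2\|u\|^2.$$

By Theorem 3.5, the origin is an essential local efficient solution of second order.

However, no multiplier satisfies (1) at a nonzero $u$ supported in $(0,\frac14)$. If some $\mu_j>0$, then $\mathrm d^2\delta_C(0;\mu)(0)=-\infty$. If $\mu\le0$, then this term vanishes and $\nabla^2_{xx}L(0,\lambda,\mu)(u,u)\le0$. Restricting the problem to the line $\mathbb Ru$ shows that the hypothesis of [1, Theorem 3.4] is not necessary even in dimension one.

If $\int_0^1x(s)^3\,ds$ is added to $f_1$, Corollary 3.8 with $V=L^\infty(0,1)$ still gives (11).

**Example 3.10.** (The Legendre requirement cannot be dropped.) Let $X=\mathbb R\times\ell^2$ with its Hilbert norm, and write $x=(s,h)$. Take $g=0$, $C=\mathbb R$, and

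$$f_1(x)=\|h\|^2-s^2-\|x\|^4,\qquad f_2(x)=s^2-\sum_{k\ge1}\Big(1-\frac1k\Big)h_k^2-\|x\|^4.$$

With $\mu=0$, inequality (1) holds for $\lambda=(1,1)$ at every direction with $h\ne0$. It holds for $\lambda=(0,1)$ at every other nonzero direction. There is even a Legendre multiplier, namely $\lambda=(1,0)$, $\mu=0$.

Nevertheless, if $e_k$ is the $k$th unit vector of $\ell^2$, the points $x_k=k^{-1/2}(1,e_k)$ tend to $0$ and satisfy $f(x_k)=(-4k^{-2},-3k^{-2})$. The origin is therefore not even locally efficient.

**Example 3.11.** (The bound $m+p-1$ is sharp for all $m$ and $p$.) Let $X=\mathbb R^{m-1}\times\mathbb R^p\times H$, where $H\neq\{0\}$ is a Hilbert space. For $x=(a,b,h)$, put $q(x)=\|h\|^2-|a|^2-|b|^2$ and

$$f_i(x)=a_i+q(x)\ \ (i<m),\qquad f_m(x)=-\sum_{i<m}a_i+q(x),\qquad g(x)=b,\qquad C=\{0\}.$$

The critical cone is $\{a=0,\ b=0\}$. The multipliers are $((\tau,\dots,\tau),0)$ with $\tau\ge0$, and the corresponding Lagrangian is $m\tau q$. Corollary 3.6, with $\tau=1$, shows that the origin is an essential local efficient solution of second order.

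Every Hessian of the Lagrangian is nonpositive on the subspace $\{h=0\}$, which has dimension $m+p-1$. None of them is therefore coercive on a subspace of smaller codimension.

**Remark 3.12.** The constraint space cannot be replaced by an arbitrary Hilbert space. Take $X=\ell^2$, $f=0$, $g(x)=(x_k/k)_{k\ge1}$ and $C=\{0\}\subset\ell^2$. Then $K(0)=\{0\}$, so statement (ii) holds vacuously. But $\varphi(k^{-1/2}e_k)=k^{-3/2}=o(k^{-1})$, so statement (i) fails.

## 4. Conclusions

For problems on Banach spaces with finitely many objectives and an arbitrary closed constraint set in $\mathbb R^p$, essential local efficiency of second order is equivalent to a pointwise second-order inequality over finitely many Legendre multipliers. No constraint qualification is needed, and the Hessians can be chosen coercive on closed subspaces of codimension at most $m+p-1$. The result contains the sufficient condition of [1]. It supplies the necessary counterpart asked for there, once finite sets of multipliers replace single ones; Example 3.9 shows that this change is needed. It remains open which infinite-dimensional constraint sets admit a similar characterization.
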